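# Fixed-Depth Networks with Bounded Spectral Norms Cannot Beat Message Passing in Gaussian Compressed Sensing of i.i.d. Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Raj, Bresler and Li (2020) solved a robust training problem for linear reconstruction, where it reduces to a spectral-norm penalty. They also observed that deep networks with constrained spectral norms (Parseval networks) do worse than adversarially trained ones. We determine how far such networks can improve on linear reconstruction, for a Gaussian measurement matrix, a fixed sampling rate and bounded i.i.d. signal entries, as the dimension grows.

With Gaussian noise or none, no network of bounded depth and bounded product of spectral norms has asymptotically smaller mean squared error than the fixed point of approximate message passing. The width is unlimited, and the weights and the coordinatewise 1-Lipschitz activations may depend on the matrix in any way. The bound is approached as the two constants grow. It also bounds the adversarial error, sharply in the limit of small perturbations.

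For random binary images at sampling rate α ≤ 1/3, these networks have asymptotic error at least 1 − α − α² per pixel, against 1 − α for the pseudo-inverse. Yet a map with a dimension-free Lipschitz constant recovers every such image exactly.

## 1 Introduction

Compressed sensing asks for an image $x\in\mathbb R^n$ from measurements
$$y=Ax+v,\qquad A\in\mathbb R^{m\times n},\quad v\sim\mathcal N(0,\sigma^2I).\tag{1}$$
Raj et al. (2020) train reconstruction networks against perturbations of $y$. For a linear network, their Theorem 1 gives a filtered pseudo-inverse, obtained by trading clean error against spectral norm. They note that this analysis does not carry over easily to deep networks. Their experiments include the natural deep counterpart, the Parseval network (Cisse et al., 2017), which loses to adversarial training. This leaves open how good a spectrally constrained network can be with unlimited data, training time and width.

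Earlier limitations of norm-constrained networks concern exact representation or nearly tight Lipschitz bounds (Anil et al., 2019; Neumayer et al., 2023; *Depth Bounds for 1-Lipschitz Neural Networks*, 2027). For sparse recovery, Bamberger et al. (2023) prove a lower bound for one hidden ReLU layer on unbounded inputs. They also show that two unconstrained layers suffice. Krainovic et al. (2023) analyze robust linear estimators.

The closest lower bounds come from approximate message passing (AMP; Donoho et al., 2009). Celentano et al. (2020) and Montanari & Wu (2024) prove that AMP is optimal among first-order methods, which access $A$ only by multiplying by $A$ and $A^T$. Montanari & Wein (2025) prove its optimality for rank-one estimation among polynomials of bounded degree in the random matrix. These results do not cover a trained network, whose weights are arbitrary functions of $A$. The distinction matters: a Lipschitz map that depends on $A$ can beat AMP (Section 4).

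In this paper we show that, for Gaussian $A$ and bounded i.i.d. signals, AMP is nevertheless the exact asymptotic limit for networks of bounded depth and bounded spectral product. The proof has two parts. First, such a network is close to a polynomial of bounded degree in $y$, whatever its width. Second, the best such polynomial can be simulated by a first-order method, although its coefficients may depend on $A$ arbitrarily.

## 2 Setting

### 2.1 Adversarial Training

We write $\|\cdot\|$ for the Euclidean and spectral norms. The robustness metric of Raj et al. is
$$\rho_f(\epsilon)=\mathbb E_x\max_{\|\delta\|\le\epsilon}\|f(Ax+\delta)-x\|^2,$$
and their training objective is $\rho_f(0)+\lambda\rho_f(\epsilon)$. Their theorem treats a perturbation common to all $x$, a linear map $f=B$, and centered data with identity covariance. The objective is then $1+\lambda$ times
$$\|BA-I\|_F^2+\tfrac{\lambda}{1+\lambda}\epsilon^2\|B\|^2.\tag{2}$$

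### 2.2 Problem Formulation

The entries of $x$ are i.i.d. from a fixed law $\pi$ with bounded support, mean 0 and variance 1. As in the Gaussian experiments of Raj et al., $A$ has i.i.d. $\mathcal N(0,1/m)$ entries. The variables $A,x,v$ are independent, and $n\to\infty$ with $m/n\to\alpha\in(0,\infty)$.

Unless stated otherwise, expectations and $L^r$ norms are over $(x,v)$ with $A$ fixed. "With high probability" means with probability tending to one over $A$. The error per pixel is
$$R_\sigma(f)=\tfrac1n\mathbb E\|f(y)-x\|^2 .$$

### 2.3 Reconstruction Networks

A network of depth $D$ and its spectral product are
$$f(y)=W_D\phi_D\big(W_{D-1}\cdots\phi_1(W_0y)\big)+b,\qquad \mathcal L(f)=\prod_{\ell=0}^D\|W_\ell\|.$$
Each $\phi_\ell$ applies a 1-Lipschitz function to each coordinate. These functions may differ between neurons, so they absorb the biases. Let $\mathcal F(D,L)$ be the set of networks of depth at most $D$, of any finite width, with $\mathcal L(f)\le L$.

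This class contains Parseval networks. The preprocessing $y\mapsto A^Ty$ of Raj et al. costs only a constant factor in $L$, because $\|A\|\to1+\alpha^{-1/2}$. The spectral product gives the usual robustness certificate
$$\rho_f(\epsilon)\le\Big(\sqrt{\rho_f(0)}+\mathcal L(f)\,\epsilon\Big)^2.\tag{3}$$

### 2.4 The Message-Passing Error

For independent $X\sim\pi$ and $Z\sim\mathcal N(0,1)$, let $\operatorname{mmse}(u)=\mathbb E\,(X-\mathbb E[X\mid X+\sqrt uZ])^2$. This function is nondecreasing. Define
$$e_0=1,\qquad e_{t+1}=\operatorname{mmse}(\sigma^2+e_t/\alpha),\qquad e_*(\sigma)=\lim_{t\to\infty} e_t .\tag{4}$$
The sequence is nonincreasing, and $e_*$ is nondecreasing in $\sigma$.

A *first-order method* starts from $y$ and constant vectors and performs a fixed finite list of steps. Each step either multiplies an earlier vector by $A$ or $A^T$, or applies a fixed Lipschitz function coordinatewise to earlier vectors of equal length. We use two published results, in which probabilities are over $(A,x,v)$.

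**Fact 1** (Celentano et al., 2020, specialized to linear regression; see also Montanari & Wu, 2024). *Let $\sigma>0$ and let $\hat x$ be the output of a first-order method. Then $\mathbb P\big(\|\hat x-x\|^2/n<e_*(\sigma)-\eta\big)\to0$ for every $\eta>0$.*

**Fact 2** (Bayati & Montanari, 2011). *Let $\sigma\ge0$. Put $\tau_t^2=\sigma^2+e_t/\alpha$, $g_t(u)=\mathbb E[X\mid X+\tau_tZ=u]$ and $b_t=\alpha^{-1}\mathbb Eg_t'(X+\tau_tZ)$. Starting from $\hat x^0=0$ and $r^0=y$, iterate*
$$\hat x^{t+1}=g_t(\hat x^t+A^Tr^t),\qquad r^{t+1}=y-A\hat x^{t+1}+b_tr^t.$$
*Then $\|\hat x^t-x\|^2/n\to e_t$ in probability for each fixed $t$.*

The original statement uses empirical averages for $b_t$. These converge to the constants above, and the substitution changes the iterates by $o(\sqrt n)$.

## 3 Theoretical Analysis

**Theorem 1.** *In the model of Section 2.2, fix $\sigma\ge0$ and $\eta>0$.*

*(a) For all fixed $D$ and $L$, with high probability every $f\in\mathcal F(D,L)$ satisfies*
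$$R_\sigma(f)\ge e_*(\sigma)-\eta .$$

*(b) There are constants $D$ and $L$ such that, with high probability, some ReLU network $f\in\mathcal F(D,L)$ of width $O(n)$ satisfies $R_\sigma(f)\le e_*(\sigma)+\eta$.*

All proofs are in the appendix. Part (b) is the familiar unrolling of AMP (Borgerding et al., 2017). The contribution is part (a), which follows from the next two theorems. The first holds for any matrix of bounded norm.

**Theorem 2.** *Fix $\pi$, $\sigma>0$, $M$, $D$ and $\eta>0$. There is a degree $d$ with the following property. For all $m,n$, every matrix with $\|A\|\le M$, and every network $f$ of depth at most $D$, some polynomial map $q$ of degree at most $d$ satisfies*
$$\|f(y)-q(y)\|_{L^2}\le\eta\,\mathcal L(f)\,\|y\|_{L^2}.$$

**Theorem 3.** *In the model of Section 2.2, fix $\sigma>0$, $d$ and $\eta>0$. With high probability, every polynomial map $q:\mathbb R^m\to\mathbb R^n$ of degree at most $d$ satisfies $R_\sigma(q)\ge e_*(\sigma)-\eta$.*

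It is essential that $q$ is a polynomial in $y$. Low degree in $x$ would be no obstruction, since a perfect reconstruction has degree one in $x$.

The consequences for robustness are as follows.

**Corollary 4.** *In the model of Section 2.2, let $\epsilon=\sigma\sqrt m$ and fix $\eta>0$.*

*(a) For fixed $\sigma\ge0$, $D$ and $L$, with high probability every $f\in\mathcal F(D,L)$ satisfies*
$$\rho_f(\epsilon)\ \ge\ \max_{\|\delta\|\le\epsilon}\mathbb E_x\|f(Ax+\delta)-x\|^2\ \ge\ n\,(e_*(\sigma)-\eta).$$

*(b) For fixed $\sigma>0$ and $D$, with high probability the right side of (3) is at least $n(e_*(\sigma)-\eta)$ for every network of depth at most $D$, with no restriction on its norms.*

*(c) There are $D$, $L$ and $\sigma_0>0$ such that, with high probability, some $f\in\mathcal F(D,L)$ has $\rho_f(\epsilon)\le n(e_*(0)+\eta)$ for all $\sigma\le\sigma_0$.*

Theorem 1 also gives a sharp sampling threshold. Let $\alpha_c=\sup_{u>0}\operatorname{mmse}(u)/u$ and take $\sigma=0$.

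- If $\alpha>\alpha_c$, then $e_{t+1}\le(\alpha_c/\alpha)e_t$. Any positive target error is reached with constant $D$ and $L$.
- If $\alpha<\alpha_c$, choose $u$ with $\operatorname{mmse}(u)\ge\alpha u$. Then $e_t\ge\alpha u$ for all $t$, and no constants $D,L$ remove this error floor.

## 4 Example: Binary Images

We compare the three kinds of reconstruction studied by Raj et al. on a problem where each can be bounded explicitly.

**Proposition 5.** *In the model of Section 2.2, let $\pi$ be uniform on $\{\pm1\}$ and $\alpha\le1/3$. Fix $D,L$ and $\sigma,\lambda,\eta>0$. Put $\epsilon=\sigma\sqrt m$ and $L_0=2\cdot4^{1/\alpha}$. With high probability:*

1. ***Linear network.*** *The minimizer $B$ of (2) satisfies $n-m\le\rho_B(\epsilon)\le(\sqrt{n-m}+4\epsilon)^2$.*
2. ***Spectrally constrained networks.*** *Every $f\in\mathcal F(D,L)$ satisfies $\rho_f(0)\ge n(1-\alpha-\alpha^2-\eta)$.*
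3. ***Adversarial training.*** *Some $L_0$-Lipschitz map $F$ satisfies $F(Ax)=x$ for all $x\in\{\pm1\}^n$. The infimum of $\rho_f(0)+\lambda\rho_f(\epsilon)$ over unconstrained ReLU networks with one hidden layer is at most $\lambda L_0^2\epsilon^2$.*

Take $\alpha=1/8$, close to the MNIST sampling rate of Raj et al., and let $n\to\infty$ and then $\sigma\to0$. The robust error per pixel tends to $0.875$ for their linear filter. It stays above $0.859$ for all Parseval networks of fixed depth. It tends to $0$ for near-minimizers of their unconstrained min-max objective.

By item 3, the failure in item 2 is not caused by a small Lipschitz constant. It is caused by enforcing that constant layer by layer. Item 3 is an existence statement, and we do not claim that its networks are small or can be found efficiently.

## 5 Conclusions

For Gaussian compressed sensing of bounded i.i.d. signals, networks of bounded depth and spectral product can improve on linear reconstruction exactly as far as the AMP fixed point. Unlimited width and arbitrary dependence on the matrix do not take them further.

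The result is asymptotic. Theorem 2 uses compactness, so we obtain no explicit rate at which $D$ or $L$ must grow to pass the bound. The adversarial bound is shown to be sharp only as $\epsilon^2/m\to0$. Theorem 2 also applies to the DCT matrices of Raj et al., scaled to bounded norm, but we have not proved Theorem 3 for them.

## A Appendix

In A.1–A.3 we assume $\sigma>0$. Let $\mathcal P_d$ be the space of scalar polynomials in $y$ of degree at most $d$. In Lemmas 1–3, $A$ is any matrix with $\|A\|\le M$. Constants may depend on $\pi,\sigma,M$, degrees and moment orders, but not on $m$, $n$ or $A$.

### A.1 Appell Polynomials

Let $\psi(\theta)=\log\mathbb Ee^{\langle\theta,y\rangle}$, and define
$$H_{a_1\dots a_k}(y)=\partial_{\theta_{a_1}}\cdots\partial_{\theta_{a_k}}e^{\langle\theta,y\rangle-\psi(\theta)}\Big|_{\theta=0}.$$
For a symmetric tensor $T$ of order $k$, put $I_k(T)=\sum_aT_aH_a(y)$. Its leading part is $\langle T,y^{\otimes k}\rangle$. Hence each $p\in\mathcal P_d$ has a unique expansion $\sum_{k\le d}I_k(T_k)$.

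If $\kappa_r$ is the $r$th cumulant of $\pi$, then
$$\operatorname{cum}(y_{a_1},\dots,y_{a_r})=\kappa_r\sum_jA_{a_1j}\cdots A_{a_rj}+\sigma^2\mathbf 1\{r=2,\ a_1=a_2\}.\tag{5}$$
The *weight* of a partition of a set of index positions is the product of the cumulants (5) over its blocks. We use the standard diagram formulas (Giraitis & Surgailis, 1986), which follow by differentiating the generating function.

- **(D1)** $H_{a_1\dots a_k}$ is a sum over subsets $S$ of the positions and partitions of the complement of $S$. Each term is $\prod_{l\in S}y_{a_l}$ times $(-1)^{\#\text{blocks}}$ times the weight.
- **(D2)** $\mathbb E[y_{b_1}\cdots y_{b_s}H_{a_1\dots a_k}]$ is the total weight of the partitions with no block consisting only of $a$-positions.
- **(D3)** The expectation of a product of several $H$'s is the total weight of the partitions in which every block meets at least two factors. Their joint cumulant is the same sum, restricted to partitions that connect all the factors.

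For $k\ge2$, let $\|T\|_*$ be the largest spectral norm of $T$ reshaped into a matrix with $j$ indices on one side and $k-j$ on the other, over $0<j<k$.

**Lemma 1.** *(a) For $p=\sum_{k\le d}I_k(T_k)$ and every fixed $r$,*
$$c\sum_k\|T_k\|_F^2\le\mathbb Ep^2\le C\sum_k\|T_k\|_F^2,\qquad \|p\|_{L^r}\le C_r\|p\|_{L^2}.$$
*(b) For $k\ge2$ and $r\ge3$, the $r$th cumulant of $I_k(T)$ has absolute value at most $C\|T\|_*\|T\|_F^{r-1}$.*

Part (b) is a version of the contraction criterion for normal approximation (de Jong, 1990; Nualart & Peccati, 2005).

*Proof.* Write $y=\bar Az$ with $\bar A=[A,\sigma I]$ and $z=(x,v/\sigma)$. Put $\tilde T=(\bar A^T)^{\otimes k}T$. Each of the two norms of $\tilde T$ is at most $\|\bar A\|^k$ times that of $T$.

The coordinates of $z$ are independent. So each partition in (D3), applied to $r$ copies of $I_k(T)$, contributes a sum with one index per block. The summand is a product of $r$ entries of $\tilde T$ and of bounded cumulants of $z$, one per block.

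For arrays $U_1,\dots,U_r$ in which every index occurs in at least two arrays,
$$\sum_{\text{all indices}}\ \prod_l|U_l|\le\prod_l\|U_l\|_F.\tag{6}$$
To see this, sum out one index at a time by Cauchy–Schwarz. Repeating an index within a factor restricts it to a diagonal, which cannot increase its Frobenius norm. Hence $\mathbb EI_k(T)^r\le C\|T\|_F^r$ for even $r$.

Given $x$, the polynomial $p$ has leading part $\langle T_d,v^{\otimes d}\rangle$ in $v$. Its top Hermite component gives $\mathbb Ep^2\ge d!\,\sigma^{2d}\|T_d\|_F^2$. Therefore $\|p-I_d(T_d)\|_{L^2}\le C\|p\|_{L^2}$, and downward induction bounds every $\|T_k\|_F$ by $C\|p\|_{L^2}$. This proves (a).

For (b), fix a connected partition. There are two cases.

*Some block meets at least three factors.* Fix its index $j$ and apply (6) to the other indices. Each factor meeting the block leaves a slice norm $t(j)$, with $t(j)\le\|\tilde T\|_*$ and $\sum_jt(j)^2\le\|\tilde T\|_F^2$. Use the first bound for one factor and Cauchy–Schwarz for the others.

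*Every block meets exactly two factors.* The factors form a connected graph on $r\ge3$ vertices, so some factor $U$ has at least two distinct neighbors. Let $U'$ be one of them. View $U$ as a matrix, with the indices shared with $U'$ on one side and the rest on the other. Both sides are nonempty, and this is a submatrix of a reshaping of $\tilde T$. Summing over the shared indices therefore merges $U$ and $U'$ into an array of Frobenius norm at most $C\|\tilde T\|_*\|\tilde T\|_F$. Now apply (6). ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *For all $d$ and $\eta>0$ there is $d'$ such that, for every $p\in\mathcal P_d$ and every 1-Lipschitz $\phi:\mathbb R\to\mathbb R$, some $q\in\mathcal P_{d'}$ satisfies*
$$\|\phi(p)-q\|_{L^2}\le\eta\sqrt{\operatorname{Var}p}.$$

One cannot simply take $q$ to be a polynomial in $p$, because polynomials need not be dense under the law of $p$. We first split $p$ into pieces with light tails. This adapts the decompositions of Gaussian polynomials by Kane (2017) and De & Servedio (2014). Here the pieces must remain polynomials in the dependent, non-Gaussian vector $y$.

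*Proof.* Suppose the lemma fails. Then for each $\nu\in\mathbb N$ there is an instance $(A_\nu,p_\nu,\phi_\nu)$ in which $\phi_\nu(p_\nu)$ is at distance more than $\eta$ from $\mathcal P_\nu$. Here we have rescaled so that $\mathbb Ep_\nu=0$, $\operatorname{Var}p_\nu=1$ and $\phi_\nu(0)=0$. All limits below are along a fixed free ultrafilter on $\mathbb N$.

Call a sequence $g=(g_\nu)$ of polynomials in $y$ *tame* if it has bounded degree and bounded $L^2$ norm, and if for some $K$ we have $\lim\mathbb Eg_\nu^{2r}\le(Kr)^r$ for all $r\ge1$. Let $\mathcal V_k$ be the linear span of the products of tame sequences whose degrees sum to at most $k$. The empty product is included.

*Claim. Every $L^2$-bounded sequence of polynomials of degree at most $k$ lies in the closure of $\mathcal V_k$ for the seminorm $\lim\|\cdot\|_{L^2}$.*

We use induction on $k$. The case $k=0$ is clear. For $k=1$, the forms $\langle T_\nu,y\rangle$ with bounded $\|T_\nu\|$ are uniformly sub-Gaussian, hence tame.

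Let $k\ge2$. By Lemma 1(a) and the induction hypothesis, it suffices to treat $I_k(T_\nu)$ with bounded $\|T_\nu\|_F$. Bounded sequences of symmetric $k$-tensors, modulo null sequences, form a Hilbert space with inner product $\lim\langle T_\nu,T'_\nu\rangle$. Let $\mathcal S$ be the closed span of the symmetrized products $\operatorname{Sym}(S_\nu\otimes S'_\nu)$, where $S,S'$ are bounded symmetric sequences of orders $j$ and $k-j$, with $0<j<k$. Write $T=T'+T''$ with $T'\in\mathcal S$ and $T''\perp\mathcal S$.

Testing $T''$ against the top singular vectors of its reshapings shows that $\lim\|T''_\nu\|_*=0$. By Lemma 1(b), the limiting moments of $I_k(T''_\nu)$ are Gaussian. So this sequence is tame.

For $T'$, linearity and Lemma 1(a) reduce the problem to one symmetrized product. The difference
$$I_k\big(\operatorname{Sym}(S_\nu\otimes S'_\nu)\big)-I_j(S_\nu)\,I_{k-j}(S'_\nu)$$
has degree less than $k$ and bounded $L^2$ norm, so the induction hypothesis covers it. The two factors can be approximated in $L^2$ from $\mathcal V_j$ and $\mathcal V_{k-j}$. The approximation errors have degree at most $k$, so they are also small in $L^4$ by Lemma 1(a). Hence the product can be approximated in $L^2$ from $\mathcal V_k$. This proves the claim.

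We may therefore choose a finite vector $g_\nu$ of tame sequences and a fixed polynomial $Q$ with $\lim\|p_\nu-Q(g_\nu)\|_{L^2}<\eta/2$. By Lemma 1(a), every moment of $g_\nu$ is bounded in $\nu$. So $g_\nu$ converges in law, with all moments, to a vector $g$ with sub-Gaussian coordinates. By Arzelà–Ascoli, $\phi_\nu$ converges locally uniformly to a 1-Lipschitz function $\phi$.

Polynomials are dense in $L^2$ of any law on a Euclidean space that has an exponential moment. Choose a polynomial $P$ with $\|\phi(Q(g))-P(g)\|_{L^2}<\eta/2$. Uniform integrability gives
$$\lim\|\phi_\nu(Q(g_\nu))-P(g_\nu)\|_{L^2}<\eta/2,$$
and hence $\lim\|\phi_\nu(p_\nu)-P(g_\nu)\|_{L^2}<\eta$. The degree of $P(g_\nu)$ in $y$ is bounded independently of $\nu$, which is a contradiction. ∎

*Proof of Theorem 2.* Assume $\eta\le1$. If the depth is zero or some weight matrix vanishes, there is nothing to prove. Otherwise we normalize every $W_\ell$ to norm one and pull out the factor $\mathcal L(f)$. This is possible because $t\mapsto\phi(ct)/c$ is 1-Lipschitz for every $c>0$.

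Let $h_0=y$, $h_\ell=\phi_\ell(W_{\ell-1}h_{\ell-1})$ and $V=\mathbb E\|y\|^2$. Each $h_\ell$ is a 1-Lipschitz function of $y$. Comparing two independent copies of $y$ gives $\operatorname{tr}\operatorname{Cov}h_\ell\le V$.

We construct polynomial maps $q_\ell$ of bounded degree with
$$\|h_\ell-q_\ell\|_{L^2}\le\ell\eta\sqrt V/D,$$
starting from $q_0=y$. Given $q_{\ell-1}$, let $p=W_{\ell-1}q_{\ell-1}$. Its coordinates satisfy $\sum_w\operatorname{Var}p_w\le4V$. Apply Lemma 2 to each neuron with tolerance $\eta/(2D)$. This gives $q_\ell$ with
$$\|\phi_\ell(p)-q_\ell\|_{L^2}^2\le\frac{\eta^2}{4D^2}\sum_w\operatorname{Var}p_w\le\frac{\eta^2V}{D^2}.$$
Neither the degree nor the error depends on the number of neurons. Since $\|h_\ell-\phi_\ell(p)\|\le\|h_{\ell-1}-q_{\ell-1}\|$, the induction closes. Applying the output layer completes the proof. ∎

### A.3 Proof of Theorem 3

A *diagram* $\Gamma$ is a finite connected bipartite multigraph with row vertices and column vertices. It has a root, and each row vertex $a$ carries an integer exponent $\mu_a\ge0$. Its value is the vector
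$$Z_\Gamma(i)=\sum_{\chi:\ \chi(\text{root})=i}\ \prod_{\text{edges }(a,j)}A_{\chi(a)\chi(j)}\prod_{a}y_{\chi(a)}^{\mu_a},$$
where $\chi$ labels row vertices in $[m]$ and column vertices in $[n]$.

The next lemma removes the arbitrary dependence on $A$. Let $\Pi_d$ be the orthogonal projection of $L^2$ onto $\mathcal P_d$.

**Lemma 3.** *For all $d$ and $\eta>0$ there is a finite linear combination $G$ of values of column-rooted diagrams such that $\|G_i-\Pi_dx_i\|_{L^2}\le\eta$ for all $i$ whenever $\|A\|\le M$. The diagrams and their coefficients do not depend on $m$, $n$ or $A$.*

*Proof.* Let $\mathcal I$ map $(T_k)_{k\le d}$ to $\sum_kI_k(T_k)$, and put $\mathcal K=\mathcal I\mathcal I^*$. Explicitly,
$$\mathcal KF=\sum_{k\le d}\ \sum_{a_1,\dots,a_k}\mathbb E[FH_{a_1\dots a_k}]\,H_{a_1\dots a_k}(y).$$
This operator vanishes on $\mathcal P_d^\perp$. By Lemma 1(a), its spectrum on $\mathcal P_d$ lies in $[c,C]$. So for a constant $J$, the operator $I-(I-\mathcal K/C)^J$ is within $\eta$ of $\Pi_d$. Let $G_i$ be its value at $x_i$. It remains to show that $\mathcal K^sx_i$ is a fixed combination of diagram values for each $s\ge1$.

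By (5), multiplying by a cumulant has one of two effects on a diagram. It either adds a column vertex joined to the row vertices involved, or identifies the row vertices at two positions. So by (D1), multiplying by an $H_{a_1\dots a_k}$ whose indices are existing row vertices turns a diagram into a combination of diagrams.

The generating function gives $\mathbb E[x_iH_{a_1\dots a_k}]=\kappa_{k+1}A_{a_1i}\cdots A_{a_ki}$. This is a star rooted at $i$, which settles $s=1$.

For $F=Z_\Gamma(i)$, expand $\mathbb E[FH_{a_1\dots a_k}]$ by (D2). Each new row vertex $a_l$ shares a block with a row vertex of $\Gamma$, so every resulting graph is connected. Thus $\mathcal K$ maps diagram values to combinations of diagram values, with coefficients depending only on $\pi$ and $\sigma$. ∎

In the rest of A.3, $A$ is Gaussian, and probabilities and expectations are over $(A,x,v)$. Call a sequence of random vectors $u$ *simulable* if for every $\eta>0$ some first-order method has an output $\hat u$ with
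$$\limsup_n\mathbb P\big(\|u-\hat u\|>\eta\sqrt n\big)\le\eta .$$

**Lemma 4.** *The value of every diagram is simulable.*

The proof uses the reduction to trees of Bayati et al. (2015), Montanari & Wein (2025) and Jones & Pesenti (2025).

*Proof.* **Step 1: counting.** Let $Z^0_\Gamma$ be the sum defining $Z_\Gamma$, restricted to labelings that are injective on each side. To compute a moment of $Z_\Gamma(i)$ or $Z_\Gamma^0(i)$, glue copies of $\Gamma$ at the root and expand every $y_a=v_a+\sum_jA_{aj}x_j$. Then group the labelings by which labels coincide.

Each of the finitely many groups gives a connected multigraph, with $V$ vertices and $E$ edges, say. Its contribution vanishes unless all edge multiplicities are even. In that case $E/2\ge V-1$, and the contribution is $O(n^{V-1-E/2})$. Equality $E/2=V-1$ requires a tree with every edge doubled. There are three consequences.

- (i) Every fixed moment of $Z_\Gamma(i)$ is bounded, uniformly in $i$ and $n$.
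- (ii) Suppose the simple graph underlying $\Gamma$ has a cycle, or some edge has multiplicity at least three. An injective labeling preserves this feature, so $\mathbb EZ_\Gamma^0(i)^2=O(1/n)$.
- (iii) The average $n^{-1}\sum_iZ_\Gamma(i)$ converges in probability to a constant. Each group's contribution to its mean converges, because $m/n\to\alpha$. In its variance, two expanded terms with no common label are independent. The remaining pairs form connected graphs and contribute $n^{-2}\cdot O(n)$.

**Step 2: closure.** Simulable vectors are closed under linear combinations. They are closed under multiplication by $A$ and $A^T$, since $\|A\|$ converges in probability to a constant.

They are also closed under entrywise products, provided the entries have bounded eighth moments. Indeed, clipping both factors to $[-K,K]$ changes the product by $O(K^{-4})$ in mean square per entry. The clipped product is a Lipschitz function of the two factors.

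Finally, let $A\odot A$ be the entrywise square, and write $A\odot A=m^{-1}\mathbf 1\mathbf 1^T+N$. The entries of $N$ are independent and centered, with fourth moments $O(n^{-4})$. Hence
$$\mathbb E\|N\|^4\le\mathbb E\operatorname{tr}(NN^T)^2=O(1/n).$$
By (i) and (iii), applying $A\odot A$ or its transpose to a diagram value gives a constant vector, up to an error that is $o(\sqrt n)$ in probability. The result is therefore simulable.

**Step 3: induction.** We show that $Z_\Gamma$ and $Z^0_\Gamma$ are simulable, by induction on the number of vertices. Their difference is a sum of terms $Z^0_{\Gamma'}$ with fewer vertices, so it suffices to treat one of the two.

In case (ii), $Z^0_\Gamma$ is simulated by zero. Otherwise $\Gamma$ is a tree with single and double edges. Then $Z_\Gamma$ is an entrywise product of a power of $y$ (or the vector $\mathbf 1$) and one factor for each child of the root. Each such factor is $A$, $A\odot A$ or a transpose of one of these, applied to the value of a smaller diagram. Every factor and every partial product is itself a diagram value, so it has bounded moments by (i). Step 2 finishes the induction. ∎

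*Proof of Theorem 3.* Take $M=2+\alpha^{-1/2}$, so that $\|A\|\le M$ with high probability. Take $G$ from Lemma 3 with tolerance $\eta'$. By Lemma 4 and Fact 1,
$$\mathbb P\big(\|G-x\|^2/n<e_*(\sigma)-\eta'\big)\to0 .$$
By Markov's inequality, the conditional probability of this event given $A$ tends to zero in probability. Hence $R_\sigma(G)\ge e_*(\sigma)-2\eta'$ with high probability.

The best polynomial map of degree at most $d$ has coordinates $\Pi_dx_i$. So when $\|A\|\le M$, every such map $q$ satisfies $\sqrt{R_\sigma(q)}\ge\sqrt{R_\sigma(G)}-\eta'$. Choosing $\eta'$ small completes the proof. ∎

### A.4 Proofs of Theorem 1 and Corollary 4

*Theorem 1(a).* Let $\sigma>0$ and $\|A\|\le M=2+\alpha^{-1/2}$. Then $\mathbb E\|y\|^2\le m(M^2+\sigma^2)$. For any $\eta'>0$, Theorem 2 gives a constant $d$ such that every $f\in\mathcal F(D,L)$ is within $\eta'\sqrt n$ in $L^2$ of a polynomial map of degree at most $d$. Theorem 3 then gives the bound.

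For $\sigma=0$ and any $\sigma'>0$, the Lipschitz property gives
$$\sqrt{R_0(f)}\ge\sqrt{R_{\sigma'}(f)}-L\sigma'\sqrt{m/n}.$$
Use $e_*(\sigma')\ge e_*(0)$ and take $\sigma'$ small.

*Theorem 1(b).* Choose $D\ge1$ with $e_D\le e_*(\sigma)+\eta/3$, and unroll $D$ steps of Fact 2. A hidden layer maps $(\hat x^t+A^Tr^t,\,r^t,\,y)$ coordinatewise to $(\hat x^{t+1},\,r^t,\,y)$. The input of the next layer is a linear function of this vector, with bounded norm when $\|A\|\le M$. The entries of $\hat x^D$ and $x$ are bounded, so Fact 2 gives error at most $e_D+\eta/3$ with high probability.

Each $g_t$ is bounded, monotone and Lipschitz. It is therefore uniformly within $\eta'$ of a constant plus a finite combination of shifted ReLUs. The identity is a difference of two ReLUs. These replacements give width $O(n)$ and bounded spectral product. They change the output by at most $C\eta'\sqrt n$, with $C$ independent of $\eta'$. Take $\eta'$ small. ∎

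*Corollary 4.* The first inequality in (a) is immediate, and the case $\sigma=0$ is Theorem 1(a). For $\sigma>0$, put $\delta=\epsilon v/\|v\|$. This vector is independent of $x$, and
$$\mathbb E\|v-\delta\|^2=\mathbb E(\|v\|-\sigma\sqrt m)^2\le2\sigma^2.$$
So the square root of the maximum in (a) is at least $\sqrt{nR_\sigma(f)}-\sqrt2L\sigma$, and Theorem 1(a) applies.

For (b), if $\mathcal L(f)>2/(\sigma\sqrt\alpha)$, then the right side of (3) exceeds $n$ for large $n$. Otherwise (a) applies. Part (c) follows from (3) and Theorem 1(b) with zero noise. ∎

### A.5 Proof of Proposition 5

*Item 1.* The smallest singular value of $A$ converges to $\alpha^{-1/2}-1>1/2$, so $\|A^+\|\le2$ with high probability. Since $BA$ has rank at most $m$, we have $\rho_B(0)=\|BA-I\|_F^2\ge n-m$, with equality for $A^+$. Comparing $B$ with $A^+$ in (2) gives $\|B\|\le2$ and $\rho_B(0)\le n-m+4\epsilon^2$. Now apply (3).

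*Item 2.* The variable $\sqrt sX+Z$ has density $u\mapsto e^{-s/2}\cosh(\sqrt su)$ relative to the standard Gaussian. The conditional variance of $X$ at $u$ is $\operatorname{sech}^2(\sqrt su)$. Using $\cosh u\le e^{u^2/2}$ and $\log(1+s)\ge s-s^2/2$, we get
$$\operatorname{mmse}(1/s)=e^{-s/2}\,\mathbb E\operatorname{sech}(\sqrt sZ)\ge\frac{e^{-s/2}}{\sqrt{1+s}}\ge\frac{1-s^2/4}{1+s}.$$
Put $\beta=1-\alpha-\alpha^2\ge1/2$ and $s=\alpha/\beta\le2\alpha$. Then
$$\operatorname{mmse}(\beta/\alpha)\ge\frac{1-\alpha^2}{1+\alpha/\beta}=\beta .$$
By induction in (4), $e_*(0)\ge\beta$. Theorem 1(a) gives the claim.

*Item 3.* For fixed $z\ne0$, the chi-square lower tail bound gives
$$\mathbb P\big(\|Az\|\le\|z\|/L_0\big)\le(\sqrt e/L_0)^m\le4^{-m/\alpha}.$$
There are fewer than $3^n$ nonzero differences of binary images, and $3^n4^{-m/\alpha}\to0$. So with high probability the map $Ax\mapsto x$ is well defined and $L_0$-Lipschitz on $A\{\pm1\}^n$.

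As in the stable decoders of Cohen et al. (2022), Kirszbraun's theorem extends it to an $L_0$-Lipschitz map $F$ on $\mathbb R^m$. This map has $\rho_F(0)=0$ and $\rho_F(\epsilon)\le L_0^2\epsilon^2$. The objective depends only on values on a compact set, where ReLU networks with one hidden layer approximate $F$ uniformly (Leshno et al., 1993). ∎
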